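# EXACT APPROXIMATION THRESHOLDS FOR INTEGRATED PATH AND BIN PACKING: BOUNDED LINEAR PACKING RULES AND VECTOR ITEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the integrated path and bin packing problem, one selects a path of bounded length and packs the items on its arcs into as few bins as possible. Li and Sun gave an asymptotic approximation scheme for one-dimensional items. Assuming P ≠ NP, we determine the approximation threshold for every fixed packing rule that is a Boolean combination of linear inequalities, is closed under removing items, and allows a bounded number of items per bin. The threshold is a rational number that can be computed from the rule, and a single algorithm approaches it. It equals the limiting worst-case factor by which a large random sample overestimates the number of bins. For rectangles with at most four per bin, it is $4/3$. For vectors of any fixed dimension $d$, with no bound on the number of items per bin, we show that the asymptotic threshold is exactly $d$, although packing alone can be approximated asymptotically within $1+\ln d+\epsilon$.

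**Mathematics Subject Classification.** 68W25, 68Q17, 90C27.

**Keywords.** Bin packing, shortest path, approximation threshold, vector packing, Ramsey's theorem.

## 1. INTRODUCTION

Restoring a damaged network involves two linked decisions: which components to repair, and how to allocate the resources that the repairs need. Nurre and Sharkey [13] modelled the second decision as machine scheduling, and Saito and Shioura [17] gave approximation schemes for several cases of their model. Guan *et al.* [10] combined scheduling with the choice of a path. Epstein *et al.* [6] combined both scheduling and bin packing with the choice of a vertex cover. A basic question in this area is how much approximability is lost when the two decisions are made together.

Li and Sun [12] introduced the integrated path and bin packing (IPBP) problem, in which the material for the arcs of a path must be shipped in few bins. For one-dimensional items they obtained a $3/2$-approximation algorithm and an asymptotic polynomial time approximation scheme (APTAS). These ratios match those of bin packing itself [8]. However, the goods in their application usually have both weight and volume, or a shape, or restrictions on what may travel together. It is therefore natural to ask which packing rules admit an APTAS, and what the best ratio is for the others.

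We say that a problem has *threshold* $\theta$ if the following holds for every $\epsilon>0$. Some polynomial time algorithm uses at most $(\theta+\epsilon)\mathrm{OPT}+O(1)$ bins, and none uses at most $(\theta-\epsilon)\mathrm{OPT}+O(1)$ bins unless P = NP.

Much is known when there is no path to choose. For vectors of fixed dimension $d$, Fernandez de la Vega and Lueker [8] obtained the asymptotic ratio $d+\epsilon$. Bansal *et al.* [2] reduced it to $1+\ln d+\epsilon$, with further improvements in [3], and Sandeep [18] proved a lower bound of $\Omega(\log d)$. Patt-Shamir and Rawitz [14] achieved $1+\ln(2d)$ when each item is chosen from several alternatives, which corresponds to a chain of parallel arcs with no length bound. For rectangles without rotations, Bansal and Khan [4] gave a ratio of about $1.405$, and Chlebík and Chlebíková [5] proved a lower bound of $1+1/2196$. To our knowledge, the only lower bounds available for the integrated versions are those inherited from the packing problems.

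The closest earlier results are barriers for a particular technique. Rounding items up to constantly many types can lose a factor of $d$ for vectors [3] and $4/3$ for rectangles [4]. For vector packing alone, other methods overcome the barrier. We show that once a path must be chosen, both barriers hold for all polynomial time algorithms unless P = NP.

This is an instance of a general classification. A *bounded linear rule* $\mathcal R$ is a packing rule that is defined by a Boolean combination of linear inequalities, is closed under removing items, and allows at most a constant number of items per bin. We attach to each such rule a rational number $\rho(\mathcal R)\ge1$ and prove the following.

- The IPBP problem under $\mathcal R$ has threshold $\rho(\mathcal R)$ (Theorems 3.4 and 4.3). The lower bound holds on series-parallel graphs in which every path satisfies the length bound.
- The number $\rho(\mathcal R)$ is computable from the description of $\mathcal R$ (Theorem 5.2). It equals the limiting worst-case factor by which random samples overestimate the number of bins (Theorem 5.3).
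- For rectangles with at most four per bin, the threshold is $4/3$ (Theorem 6.3). For vectors of fixed dimension $d$, we remove the bound on the number of items per bin and show that the threshold is $d$ (Theorem 6.2).

Our algorithm has the same outline as the APTAS of [12]: guess the group boundaries, find a shortest path with prescribed group counts, and pack it. The main work is to identify exactly what this method loses and to prove that the loss is unavoidable. The statement is similar in spirit to Raghavendra's theorem for constraint satisfaction [15], although the methods differ.

Section 2 defines the problem and the number $\rho(\mathcal R)$. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats computability and sampling, and Section 6 treats vectors and rectangles. Section 7 lists what remains open.

## 2. PRELIMINARIES

Write $[n]=\{1,\dots,n\}$. Signs take values in $\{-,0,+\}$. Fix positive integers $d$ and $k$. An *item* is a point of $\mathbb Q^d$.

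A *bounded linear rule* $\mathcal R$ consists of sets $F_j\subseteq(\mathbb Q^d)^j$ for $j\in[k]$, with $F_1\neq\emptyset$. A nonempty tuple of items *fits* if it belongs to some $F_j$. We require two properties.

1. Permuting a fitting tuple, or deleting some but not all of its items, gives a fitting tuple.
2. Membership in $F_j$ is determined by the signs of a finite set $H_j$ of affine functions with rational coefficients.

Each $f\in H_j$ can be written as
$$f(x_1,\dots,x_j)=c+\varphi_1(x_1)+\dots+\varphi_j(x_j),\tag{1}$$
where the $\varphi_h$ are linear forms on $\mathbb Q^d$. Let $\Phi$ be the finite set of all forms that occur in this way.

With at most $k$ items per bin, this definition covers vector packing, limits on the number of colors in a bin, and conflicts between intersecting intervals. It also covers axis-parallel boxes in any fixed dimension, with or without orthogonal rotations, since the positions of the boxes can be removed by Fourier–Motzkin elimination.

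An instance of IPBP($\mathcal R$) consists of a directed graph $D=(V,A)$, distinct vertices $u,v$, lengths $l:A\to\mathbb Q_{\ge0}$, a bound $L$, and an item $x(a)\in F_1$ for each arc $a$. We must find a $u$–$v$ path of length at most $L$ and partition its arcs into the minimum number OPT of sets whose items fit. We assume that such a path exists, and we identify an arc with its item when no confusion arises. The rule is fixed, and numbers in the instance are written in binary.

An *array* of height $N\ge k$ and width $r\in[k]$ is an $N\times r$ matrix of items in which every row fits. Thus an array is a list of $N$ packed bins. A *transversal* is a sequence of positions
$$(t_1,i_1),\dots,(t_j,i_j),\qquad t_1<\dots<t_j,\quad j\in[k],$$
and its *word* is $(i_1,\dots,i_j)$. A transversal takes at most one item from each row.

The array is *homogeneous* if

- each $f\in H_r$ has the same sign on all rows, and
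- for each $j\in[k]$ and $f\in H_j$, the sign of $f$ on a transversal of length $j$ depends only on its word.

This is a finite version of the indiscernible sequences of model theory. The width together with the table of these signs is the *pattern* of the array. There are finitely many patterns. Deleting rows preserves the pattern as long as at least $k$ rows remain.

A pattern is *persistent* if it occurs at every height $N\ge k$. By finiteness, there is a constant $N_0\ge k$ such that every homogeneous array of height at least $N_0$ has a persistent pattern.

For a pattern $\sigma$ of width $r$, let $W(\sigma)$ be the set of words whose transversals fit. It contains all one-letter words and is closed under taking nonempty subsequences. Let $|\omega|_i$ be the number of occurrences of the letter $i$ in $\omega$. Using linear programming duality, define
$$\begin{aligned}\operatorname{val}(\sigma)&=\min\Big\{\sum_{\omega\in W(\sigma)}y_\omega:\ y\ge0,\ \sum_\omega|\omega|_i\,y_\omega\ge1\text{ for all }i\in[r]\Big\}\\&=\max\Big\{\sum_{i=1}^rw_i:\ w\ge0,\ \sum_i|\omega|_i\,w_i\le1\text{ for all }\omega\in W(\sigma)\Big\},\end{aligned}\tag{2}$$
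and put
$$\rho(\mathcal R)=\max\{\operatorname{val}(\sigma):\ \sigma\text{ is persistent}\}.$$
Informally, $\rho(\mathcal R)$ is the cost of repacking many bins so that no two items that shared a bin stay together.

This number is rational and at most $k$. To see that it is at least $1$, take a fitting tuple of maximum length $r$ and use it as every row. The resulting pattern is persistent, and $w_i=1/r$ is feasible in (2). We write $\rho$ when the rule is clear.

**Example.** Consider two-dimensional vectors with at most two per bin. For $0<s_1<\dots<s_N<1/2$, let row $t$ consist of $(\frac12+s_t,\frac12-s_t)$ and $(\frac12-s_t,\frac12+s_t)$. Each row fits, but no two items from different rows fit together. Only one-letter words are available, so $\rho=2$.

**Lemma 2.1.** *For a fixed persistent pattern $\sigma$, an array of height $N$ with pattern $\sigma$ can be constructed in time polynomial in $N$.*

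*Proof.* The pattern prescribes $O(N^k)$ signs of affine functions of the entries. Introduce a variable $\lambda\ge1$ and replace the constant $c$ in (1) by $c\lambda$. Replace each condition $>0$ by $\ge1$ and each condition $<0$ by $\le-1$, and keep the equations. Call the resulting linear system $\mathrm{LP}_N(\sigma)$.

An array with pattern $\sigma$ gives a solution after multiplication by a large $\lambda$. Conversely, dividing a solution by $\lambda$ gives such an array. Hence the system is feasible, and a rational solution can be found in polynomial time. □

## 3. A $(\rho+\epsilon)$-APPROXIMATION ALGORITHM

The analysis has three steps. First, we apply linear grouping [8] to every form in $\Phi$ and show that the groups determine whether most tuples fit. The bins of an optimal solution may all be among the exceptions, so we next show how to repack a homogeneous array into transversals. Finally, Ramsey's theorem splits almost all of an optimal solution into homogeneous arrays none of whose transversals is exceptional. The graph plays no role until the algorithm itself.

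Given $T\subseteq A$, call two arcs $a,a'$ *equivalent* if
$$\operatorname{sign}(\varphi(a)-\varphi(b))=\operatorname{sign}(\varphi(a')-\varphi(b))\quad\text{for all }\varphi\in\Phi,\ b\in T.$$
The equivalence classes are called *groups*. There are at most $(2|T|+1)^{|\Phi|}$ of them.

A *variant* of a tuple of arcs is obtained by replacing each entry with an equivalent arc of $A$, with repetitions allowed. A tuple of length $j\le k$ is *stable* if each $f\in H_j$ has the same sign on all its variants. It is *safe* if all its variants fit. A stable tuple that fits is safe, and so is every single arc. Safety does not depend on the order of the entries, so we also speak of safe sets.

The first lemma is an elementary linear counterpart of the regularity lemma for semi-algebraic hypergraphs (see [9]).

**Lemma 3.1.** *Let $G$ be a positive integer and let $S\subseteq A$ have size $n\ge G$. There is a set $T\subseteq S$ with $|T|\le|\Phi|G$ such that, for each $j\in[k]$, at most $12j|H_j|n^j/G$ tuples in $S^j$ are unstable.*

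*Proof.* Let $q=\lceil n/G\rceil\le2n/G$. For each $\varphi\in\Phi$, sort $S$ by $\varphi$, breaking ties arbitrarily. Put into $T$ the arcs whose rank is a multiple of $q$.

Fix $f\in H_j$, written as in (1). Identify $(a_1,\dots,a_j)\in S^j$ with the point $p\in[n]^j$, where $p_h$ is the rank of $a_h$ under $\varphi_h$. Then $f(p)$ is nondecreasing in each coordinate.

Let $\mathbf 1$ be the all-ones vector, and suppose that both $p-q\mathbf 1$ and $p+q\mathbf 1$ lie in $[n]^j$. Each of the intervals $[p_h-q,p_h]$ and $[p_h,p_h+q]$ contains a multiple of $q$. Hence any arc equivalent to $a_h$ has its $\varphi_h$-value between the values at ranks $p_h-q$ and $p_h+q$. On every variant of $p$, the value of $f$ therefore lies between $f(p-q\mathbf 1)$ and $f(p+q\mathbf 1)$. If these two numbers have the same sign, then $f$ has constant sign on the variants.

Partition $[n]^j$ into at most $jn^{j-1}$ lines in direction $\mathbf 1$. Along each line the sign of $f$ changes at most twice. The preceding argument applies to all points of the line except at most $2q$ near its ends and at most $2q$ near each sign change. Thus $f$ accounts for at most $6qjn^{j-1}\le12jn^j/G$ unstable tuples. Summing over $H_j$ completes the proof. □

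**Lemma 3.2.** *There is a constant $C=C(\mathcal R)$ such that every homogeneous array of height $N$ and pattern $\sigma$ can be partitioned into at most $\operatorname{val}(\sigma)N+C$ fitting transversals.*

*Proof.* Fix an optimal rational solution $y$ of (2), with common denominator $Q$. List each word $\omega$ exactly $Qy_\omega$ times. The list has $Q\operatorname{val}(\sigma)$ words, and each letter occurs at least $Q$ times. Label the occurrences of each letter with numbers from $[Q]$ so that every number is used.

Let $b$ be an integer, and let $(i_1,\dots,i_j)$ be a listed word with labels $c_1,\dots,c_j$. Take the positions
$$\big(Q(b+h)+c_h,\ i_h\big),\qquad h\in[j],$$
and omit those whose row lies outside $[N]$. The rows increase strictly with $h$. The remaining positions, if any, form a transversal whose word is a subsequence of a word in $W(\sigma)$, so they fit.

Every position $(t,i)$ is covered. Indeed, write $t=Qs+c$ with $c\in[Q]$, and choose an occurrence of $i$ with label $c$. If it is the $h$-th letter of its word, take $b=s-h$.

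Only the values $-k\le b\le\lceil N/Q\rceil-2$ contribute, so we use at most
$$Q\operatorname{val}(\sigma)\,(N/Q+k)\le\operatorname{val}(\sigma)N+k^2Q$$
transversals. Deleting repeated positions gives a partition. Let $C$ be the maximum of $k^2Q$ over the finitely many patterns. □

**Lemma 3.3.** *For every $\epsilon\in(0,1]$ there is a constant $K=K(\mathcal R,\epsilon)$ with the following property. If $S\subseteq A$ can be packed into $m$ bins, then there is a set $T\subseteq S$ with $|T|\le K$ for which $S$ can be partitioned into at most $(\rho+\epsilon)m$ safe sets.*

*Proof.* Let $N=\max\{N_0,\lceil2C/\epsilon\rceil\}$. There is an integer $M\ge N$ such that any sequence of $M$ fitting tuples contains $N$ tuples that form a homogeneous array. To see this, first use the pigeonhole principle to fix the width and the signs on rows. Then, for $j=1,\dots,k$, color each set of $j$ rows by the signs of all $f\in H_j$ on all transversals through exactly those rows, and apply Ramsey's theorem.

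Put $\eta=\epsilon/(2k)$ and $H=\sum_j|H_j|$. Choose an integer
$$G>\max\{kM/\eta,\ 12kH(kM/\eta)^k\},$$
and let $K=(|\Phi|+1)G$. Write $n=|S|$, and note that $n\le km$. We distinguish two cases.

**Case 1.** $n<G$.

Take $T=S$. An arc equivalent to $a\in S$ agrees with $a$ on every form in $\Phi$. Hence the given $m$ bins are already safe.

**Case 2.** $n\ge G$.

Take $T$ from Lemma 3.1. We have $\eta m\ge\eta n/k>M$. We process the given bins in rounds.

Suppose that at least $\eta m$ bins are unprocessed, and choose $M$ of them uniformly at random. Any $j$ specified unprocessed bins are all chosen with probability at most
$$\Big(\frac M{\eta m}\Big)^j\le\Big(\frac{kM}{\eta n}\Big)^j.$$
The expected number of unstable tuples whose entries lie in pairwise different chosen bins is therefore at most
$$\sum_{j=1}^k\frac{12j|H_j|n^j}G\Big(\frac{kM}{\eta n}\Big)^j\le\frac{12kH(kM/\eta)^k}G<1.$$
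So some choice of $M$ bins has no such tuple.

Among these bins, select $N$ that form a homogeneous array. Its pattern is persistent because $N\ge N_0$. By Lemma 3.2, its arcs can be partitioned into at most $\rho N+C\le(\rho+\epsilon/2)N$ fitting transversals. Each of them takes its arcs from different chosen bins, so it is stable and hence safe. Mark these $N$ bins as processed.

The rounds produce at most $(\rho+\epsilon/2)m$ safe sets in total. When they end, fewer than $k\eta m=\epsilon m/2$ arcs remain, and we put each in a set of its own. □

Fix $T$, and let $A_1,\dots,A_g$ be the groups. The *count vector* of a tuple or walk records how many of its arcs lie in each group, with multiplicity. Safety depends only on the count vector. The safe count vectors can be listed by inspecting all tuples of at most $k$ arcs.

For $\mathbf n\in\{0,\dots,|A|\}^g$, let $\operatorname{dist}(z,\mathbf n)$ be the minimum length of a $u$–$z$ walk with count vector $\mathbf n$. Let $B(\mathbf n)$ be the minimum number of safe count vectors that sum to $\mathbf n$. For $\mathbf n\neq\mathbf 0$,
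$$\begin{aligned}\operatorname{dist}(z,\mathbf n)&=\min\{\operatorname{dist}(z',\mathbf n-\mathbf e_i)+l(a):\ n_i\ge1,\ a=(z',z)\in A_i\},\\B(\mathbf n)&=1+\min\{B(\mathbf n-\mathbf c):\ \mathbf 0\neq\mathbf c\le\mathbf n,\ \mathbf c\text{ safe}\},\end{aligned}\tag{3}$$
where $\mathbf e_i$ is the $i$-th unit vector. The initial values are $B(\mathbf 0)=\operatorname{dist}(u,\mathbf 0)=0$ and $\operatorname{dist}(z,\mathbf 0)=\infty$ for $z\ne u$. The first recurrence is the standard dynamic program used in [10, 12].

**Algorithm 1.**

**Input:** An instance of IPBP($\mathcal R$) and an accuracy $\epsilon\in(0,1]$.

**Output:** A $u$–$v$ path of length at most $L$ and a packing of its arcs.

**Step 1.** For each $T\subseteq A$ with $|T|\le K$, form the groups and compute the tables (3).

**Step 2.** Among all pairs $(T,\mathbf n)$ with $\operatorname{dist}(v,\mathbf n)\le L$, choose one that minimizes $B(\mathbf n)$.

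**Step 3.** Recover the corresponding walk, and distribute its arcs over $B(\mathbf n)$ bins according to the safe count vectors.

**Step 4.** Delete the cycles of the walk, remove their items from the bins, and output the result.

**Theorem 3.4.** *For every fixed bounded linear rule $\mathcal R$ and fixed $\epsilon\in(0,1]$, Algorithm 1 runs in polynomial time and uses at most $(\rho(\mathcal R)+\epsilon)\mathrm{OPT}$ bins.*

*Proof.* The numbers $k$, $K$ and $g$ are bounded by constants, so the running time is polynomial. The bins of Step 3 fit by the definition of safety. Step 4 preserves this property and does not increase the length.

Apply Lemma 3.3 to the arc set of an optimal path. For the resulting $T$, the count vector $\mathbf n^*$ of that path satisfies $\operatorname{dist}(v,\mathbf n^*)\le L$ and $B(\mathbf n^*)\le(\rho+\epsilon)\mathrm{OPT}$. This pair is considered in Step 2. □

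## 4. A MATCHING LOWER BOUND

We now place the entries of a tall array on the arcs of a graph. In a yes-instance, some path collects only whole rows. In a no-instance, every path collects almost all of its items from different rows, and the dual solution of (2) bounds the number of bins from below.

A *Label Cover* instance consists of a bipartite graph with sides $U,Z$ and no isolated vertices, alphabets $\Sigma,\Gamma$, and a map $\pi_{pz}:\Sigma\to\Gamma$ for each edge $pz$. A labeling assigns elements of $\Sigma$ to $U$ and elements of $\Gamma$ to $Z$. It satisfies the edge $pz$ if $\pi_{pz}$ maps the label of $p$ to the label of $z$.

**Theorem 4.1** ([1, 16]; see [18, Theorem 2.7]). *For every $\eta>0$, it is NP-hard to distinguish Label Cover instances in which all edges can be satisfied from those in which at most an $\eta$ fraction can be satisfied. This holds for biregular graphs whose degrees and alphabet sizes are bounded in terms of $\eta$.*

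The next lemma needs neither linearity nor a bound on the number of items per bin. Its use of several neighbors of one vertex follows the idea of Feige's multi-prover system [7].

**Lemma 4.2.** *Consider any packing rule that is closed under removing items. Fix weights $w_1,\dots,w_r\ge0$ with sum $\theta>0$. Suppose that for every sufficiently large $N$ one can construct, in time polynomial in $N$, an $N\times r$ matrix of items such that*

1. *every row fits, and*
2. *every fitting set of entries from pairwise different rows has weight at most $1$, where entries in column $i$ have weight $w_i$.*

*Then, unless P = NP, for no $\epsilon>0$ does the integrated problem have a polynomial time algorithm that uses at most $(\theta-\epsilon)\mathrm{OPT}+O(1)$ bins. This holds on series-parallel acyclic graphs in which every $u$–$v$ path has length $L$.*

*Proof.* We may assume $\epsilon<\theta$. Let $\delta=\epsilon/(2\theta)$, and apply Theorem 4.1 with $\eta=\delta/r^2$. Let $\Delta$ be the common degree of the vertices in $Z$.

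A *test* is a tuple $e=(z;p_1,\dots,p_r)$, where $z\in Z$ and the $p_i$ are neighbors of $z$, not necessarily distinct. There are $m=|Z|\Delta^r$ tests. By taking disjoint copies of the instance, we can make $m$ larger than any given constant. Construct the matrix with $N=m|\Gamma|$, and index its rows by the pairs $(e,c)$, where $e$ is a test and $c\in\Gamma$.

For each $(p,i)\in U\times[r]$, build a block consisting of two terminals joined by $|\Sigma|$ internally disjoint directed paths. The path for $\alpha\in\Sigma$ has one arc for each test $e=(z;p_1,\dots,p_r)$ with $p_i=p$. This arc carries the entry in row $(e,\pi_{pz}(\alpha))$ and column $i$. Join the blocks in series from $u$ to $v$, give every arc length $1$, and put $L=rm$.

The $u$–$v$ paths correspond to the $r$-tuples of labelings $\lambda_1,\dots,\lambda_r:U\to\Sigma$. Each path has exactly one arc for every pair $(e,i)$, so its length is $L$. We distinguish two cases.

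**Case 1.** Some labeling satisfies all edges.

Use its restriction to $U$ for every $\lambda_i$. The $r$ arcs of each test then carry one whole row. Hence $\mathrm{OPT}\le m$.

**Case 2.** Every labeling satisfies at most an $\eta$ fraction of the edges.

Fix any path and any $i\ne i'$. Consider the fraction of tests for which
$$\pi_{p_iz}(\lambda_i(p_i))=\pi_{p_{i'}z}(\lambda_{i'}(p_{i'})).\tag{4}$$
Label $U$ by $\lambda_i$, and label each $z\in Z$ by $\pi_{p'z}(\lambda_{i'}(p'))$ for a uniformly random neighbor $p'$. The expected fraction of satisfied edges is exactly the fraction of tests satisfying (4). This fraction is therefore at most $\eta$.

Discard the tests that satisfy (4) for some $i\ne i'$. At least $(1-\delta)m$ tests remain. Their arcs carry entries from pairwise different rows, with total weight at least $(1-\delta)\theta m$. By property 2, a bin holds weight at most $1$ of these arcs. Hence $\mathrm{OPT}\ge(\theta-\epsilon/2)m$.

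For large $m$, an algorithm that uses at most $(\theta-\epsilon)\mathrm{OPT}+O(1)$ bins distinguishes the two cases. □

**Theorem 4.3.** *For every bounded linear rule $\mathcal R$, the problem IPBP($\mathcal R$) has threshold $\rho(\mathcal R)$.*

*Proof.* The upper bound is Theorem 3.4. For the lower bound, take a persistent pattern of value $\rho$ and an optimal dual solution $w$ of (2). The arrays from Lemma 2.1 satisfy both conditions of Lemma 4.2 with $\theta=\rho$. □

Every rational number $k/c\ge1$ is a threshold. Let the items be numbers, regarded as colors, and allow at most $k$ items of at most $c$ colors in a bin. The word that repeats one letter $c$ times always fits, so $\rho\le k/c$. The array whose row $t$ consists of $k$ copies of color $t$ attains this value, with $w_i=1/c$.

## 5. COMPUTABILITY AND RANDOM SAMPLING

Persistence is a condition on arrays of all heights, so it is not immediate that $\rho(\mathcal R)$ can be computed. We reduce the question to a theorem of Hofman and Lasota. We then give a description of $\rho(\mathcal R)$ that does not mention patterns.

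A *data vector* is a function $\mathbb Q\to\mathbb Z^p$ with finite support. A *shift* of it is its composition with an increasing bijection of $\mathbb Q$.

**Theorem 5.1** ([11, Theorem 2.2]). *Given finitely many data vectors and a target data vector, it is decidable whether the target is a finite nonnegative rational combination of shifts of the given vectors.*

**Theorem 5.2.** *There is an algorithm that computes $\rho(\mathcal R)$ from the description of a bounded linear rule $\mathcal R$.*

*Proof.* Enumerate the finitely many sign tables $\sigma$ whose row signs describe a fitting tuple. Since (2) is a finite linear program, it suffices to decide for each $\sigma$ whether $\mathrm{LP}_N(\sigma)$ is infeasible for some $N\ge k$.

Let $r$ be the width, and let $z_t\in\mathbb Q^{rd}$ collect the variables of row $t$. After splitting each equation into two inequalities, every constraint has the form
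$$\sum_t\langle\beta_t,z_t\rangle+\alpha\lambda\ge\gamma.\tag{5}$$
By Farkas' lemma, the system is infeasible exactly when a nonnegative rational combination of its constraints reads $0\ge1$.

Encode each constraint (5) of $\mathrm{LP}_k(\sigma)$, with denominators cleared, as a data vector with $rd+2$ coordinates. Its value is $(\beta_1,\alpha,\gamma)$ at the point $1$, is $(\beta_t,0,0)$ at $t=2,\dots,k$, and is zero elsewhere. For each of the last two unit vectors $\mathbf e$, add two *transfer vectors*: the one with value $\mathbf e$ at $1$ and $-\mathbf e$ at $2$, and its negative. The target has the last unit vector at $1$ and is zero elsewhere.

Suppose that the target is a nonnegative combination of shifts. Collect the points to which these shifts move $[k]$, and number them $1,\dots,N$ in increasing order. Each shifted constraint is then a constraint of $\mathrm{LP}_N(\sigma)$. Sum each of the last two coordinates over all points. The transfer vectors cancel, and we obtain the certificate $0\ge1$.

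Conversely, suppose that $\mathrm{LP}_N(\sigma)$ has such a certificate. Each of its constraints involves at most $k$ rows, so it is represented by a shift of an encoded constraint. In the corresponding combination, the first $rd$ coordinates vanish at every point, and the last two coordinates have totals $0$ and $1$. Shifts of transfer vectors move these totals to the point $1$, which gives the target.

Thus Theorem 5.1 decides whether $\sigma$ is persistent. □

For a finite nonempty multiset $S$ of items from $F_1$, let $\operatorname{bp}(S)$ be the minimum number of bins needed to pack it. Let $S_s$ consist of $s$ independent uniform draws from $S$, where repeated draws count as separate items. A natural estimate of $\operatorname{bp}(S)$ is
$$\operatorname{est}_s(S)=\frac{|S|}s\,\mathbb E[\operatorname{bp}(S_s)].$$

**Theorem 5.3.** *For every bounded linear rule,*
$$\rho(\mathcal R)=\lim_{s\to\infty}\ \sup_S\frac{\operatorname{est}_s(S)}{\operatorname{bp}(S)}.$$

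*Proof.* Fix $s$. Let $S$ be the entries of an array of height $N$ and width $r$ whose pattern has value $\rho$, and let $w$ be an optimal dual solution. Then $|S|=rN$ and $\operatorname{bp}(S)\le N$. As $N\to\infty$, the sampled rows are distinct with probability tending to $1$. This event is independent of the sampled columns. When it occurs, $\operatorname{bp}(S_s)$ is at least the weight of the sample, whose expectation is $s\rho/r$. Hence the supremum is at least $\rho$ for every $s$.

For the other direction, take any $S$, and put $n=|S|$ and $m=\operatorname{bp}(S)$. Apply Lemma 3.3 with $A=S$, and let $y_{\mathbf c}$ be the number of resulting safe sets with count vector $\mathbf c$. To pack the sample, open $\lceil y_{\mathbf c}s/n\rceil$ bins with slots as prescribed by $\mathbf c$.

Each group then has at least as many slots as its expected number of sampled items. That number has variance at most $s$, so the expected excess of each group is at most $\sqrt s$. Pack the excess items alone. The numbers of groups and of safe count vectors are bounded in terms of $\mathcal R$ and $\epsilon$, so
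$$\mathbb E[\operatorname{bp}(S_s)]\le(\rho+\epsilon)ms/n+O(\sqrt s).$$
Since $n\le km$, we get $\operatorname{est}_s(S)/m\le\rho+\epsilon+O(1/\sqrt s)$, uniformly in $S$. Let $s\to\infty$ and then $\epsilon\to0$. □

**Corollary 5.4.** *Assume P ≠ NP, and let $\mathcal R$ be a bounded linear rule. Then IPBP($\mathcal R$) has an APTAS if and only if $\sup_S\operatorname{est}_s(S)/\operatorname{bp}(S)\to1$ as $s\to\infty$. This property of $\mathcal R$ is decidable.*

## 6. VECTORS AND RECTANGLES

We now evaluate the threshold for the standard packing rules. One observation is used twice. By repeated application of the Erdős–Szekeres theorem, every persistent pattern has arbitrarily tall arrays in which each coordinate is monotone down each column. We call such arrays *monotone*.

**Lemma 6.1.** *Let $\mathcal R$ be a bounded linear rule with $d=1$. Suppose that a fitting tuple still fits when an item is replaced by a smaller item of $F_1$. Then $\rho(\mathcal R)=1$.*

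*Proof.* Take a monotone array of height $2k+1$ with a given persistent pattern. Assign distinct rows before the middle row to the nondecreasing columns, and distinct rows after it to the other columns. Each selected entry is at most the entry of its column in the middle row, so the transversal fits. Its word contains every letter, and therefore the pattern has value at most $1$. □

The lemma applies, for instance, to axis-parallel cubes of fixed dimension whose sides are bounded below by a positive constant.

In *vector packing*, the items lie in $[0,1]^d$, and a set fits if its sum is at most $1$ in every coordinate. The number of items in a bin is not bounded.

**Theorem 6.2.** *For every fixed $d\ge1$, the integrated path and $d$-dimensional vector packing problem has threshold $d$.*

*Proof.* For the lower bound, put $s_t=(2d)^{-t}$. Let the entry in row $t$ and column $i\in[d]$ have its $i$-th coordinate equal to $1-(d-1)s_t$ and all other coordinates equal to $s_t$. These numbers have $O(N)$ bits, and every row sums to $1$ in each coordinate.

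Two entries of column $i$ do not fit together, since both exceed $1/2$ in coordinate $i$. For $t<t'$ and $i\ne i'$, the entries at $(t,i)$ and $(t',i')$ have sum
$$s_t+1-(d-1)s_{t'}>1$$
in coordinate $i'$. Thus no two entries from different rows fit together, and Lemma 4.2 applies with $w_1=\dots=w_d=1$.

For the upper bound we use the reduction of [8]. Give each arc the scalar size $s(a)=\|x(a)\|_\infty$. Every set of total size at most $1$ fits. Conversely, splitting a fitting set according to the largest coordinate of each item gives at most $d$ sets of total size at most $1$. It therefore suffices to give an APTAS for $d=1$. When $s=l$, this is the result of Li and Sun [12]. We include the short argument for independent sizes and lengths.

Let $\epsilon\le1/2$, and call an arc *large* if $s(a)>\epsilon$. The large arcs obey a bounded linear rule, which has $\rho=1$ by Lemma 6.1. Compute the tables (3) with groups formed from the large arcs only. In the table $\operatorname{dist}$, keep one further counter, to which every arc $a$ contributes $\lfloor|A|s(a)\rfloor+1$. This counter needs only $O(|A|^2)$ values.

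For each state with distance at most $L$ at $v$, recover a walk, pack its large arcs into $B(\mathbf n)$ bins, and add the other arcs by First Fit. Delete cycles and return the best solution found.

Consider the set $T$ that Lemma 3.3 gives for the large arcs of an optimal path, and the state of that path. The large arcs of the recovered walk occupy at most $(1+\epsilon)\mathrm{OPT}$ bins. The extra counter shows that the total size of the walk exceeds that of the optimal path by at most $1$, so it is at most $\mathrm{OPT}+1$. If First Fit opens a new bin, all bins but one have load greater than $1-\epsilon$. In either case, the number of bins is at most
$$\max\Big\{(1+\epsilon)\mathrm{OPT},\ \frac{\mathrm{OPT}+1}{1-\epsilon}+1\Big\}\le(1+2\epsilon)\mathrm{OPT}+3.\qquad\square$$

In *rectangle packing*, a set of rectangles fits if it can be placed axis-parallel in the unit square with disjoint interiors. The next theorem holds both with and without rotations by $90^\circ$.

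**Theorem 6.3.** *With at most four rectangles per bin, the integrated path and rectangle packing problem has threshold $4/3$. The lower bound also holds with no limit on the number of rectangles per bin.*

*Proof.* Let $R(s)$ have width $\frac12+s$ and height $\frac12-s$, so that a rotation turns $R(s)$ into $R(-s)$. Put $s_t=t/(12N)$. Row $t$ consists of two copies of $R(s_t)$ and two copies of $R(-s_t)$. It fits, with equal rectangles in opposite corners.

All sides exceed $1/3$, so each packed rectangle contains a point of $\{1/3,2/3\}^2$ in its interior. Hence a bin holds at most four. Suppose it holds four, and let their parameters as placed be $a,b,c,e$, counterclockwise from the lower left point. The two horizontal and the two vertical lines through the points give
$$a+b\le0,\qquad c+e\le0,\qquad a+e\ge0,\qquad b+c\ge0.$$
Adding them in pairs shows that all four are equalities. In particular $|a|=|b|$, so two of the rectangles come from the same row. Lemma 4.2 therefore applies with $w_1=\dots=w_4=1/3$.

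For the upper bound, we claim that in every persistent pattern, any set of at most three columns has a fitting word that contains each of them.

Consider three packed rectangles. Each pair is separated by a vertical or a horizontal line, and two of the three pairs use the same direction. After renaming the rectangles and possibly exchanging the axes, their widths $\alpha_i$ and heights $\beta_i$ as placed satisfy one of
$$\text{(a)}\quad\alpha_1+\alpha_2+\alpha_3\le1,\qquad\qquad\text{(b)}\quad\alpha_1+\alpha_2\le1,\quad\alpha_1+\alpha_3\le1,\quad\beta_2+\beta_3\le1.$$
Each condition is also sufficient for three rectangles with sides at most $1$ to fit. By the pigeonhole principle, we may take a tall monotone array in which the three given columns satisfy the same condition in every row, with the same naming and orientations.

In case (a), apply the argument of Lemma 6.1 to the widths. The same argument handles fewer than three columns.

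In case (b), choose distinct rows $t_1,t_2,t_3$ for the three columns as follows. By monotonicity, we can order $t_2$ and $t_3$ so that $\beta_2(t_2)\le\beta_2(t_3)$. We can then put $t_1$ before both or after both so that $\alpha_1(t_1)\le\min\{\alpha_1(t_2),\alpha_1(t_3)\}$. This gives
$$\alpha_1(t_1)+\alpha_i(t_i)\le\alpha_1(t_i)+\alpha_i(t_i)\le1\quad(i=2,3),$$
$$\beta_2(t_2)+\beta_3(t_3)\le\beta_2(t_3)+\beta_3(t_3)\le1.$$
The transversal satisfies (b), which proves the claim.

A persistent pattern of width at most three thus has value at most $1$. For width four, take one word for each of the four triples of columns, with coefficient $1/3$ in (2). Hence $\rho\le4/3$, and Theorem 3.4 completes the proof. □

The two lower-bound matrices above are of the same kind as the examples used against rounding in [3, 4]. Lemma 4.2 is what turns them into hardness results.

## 7. CONCLUSION

Assuming P ≠ NP, we have determined the approximation threshold of the integrated path and bin packing problem for every bounded linear rule, and for vector packing in every fixed dimension. The classification also explains the APTAS of Li and Sun: one-dimensional bins with boundedly many items can be broken up and repacked at no asymptotic cost. For $d$-dimensional vectors, the same operation can cost a factor of $d$.

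Three limitations remain. The general theorem needs a bounded number of items per bin, so for unrestricted rectangles we obtain only the lower bound $4/3$. It also needs linearity, which is what allows Lemma 2.1 to build the hard instances with numbers of polynomial length. Finally, the exponent of Algorithm 1 comes from Ramsey's theorem and is very large. Our results concern the achievable ratio, and they do not address the question in [12] of a fully polynomial scheme in one dimension.
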